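\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\allowdisplaybreaks
\def\mbb{\mathbb}
\def\mb{\mathbf}
\def\mc{\mathcal}
\newcommand{\zb}{\overline{\mb{z}}}
\newcommand{\xh}{\widehat{\mb{x}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{r}}}

\begin{document}
\title{A Short Convergence Proof for Distributed Subgradient Projection over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the Directed-Distributed Projected Subgradient (D-DPS) algorithm of Xi and Khan minimizes a sum of convex functions over a closed convex set on any strongly-connected directed network. A single contraction inequality controls the effect of the network, and the usual subgradient estimate does the rest. The only outside facts used are the Perron--Frobenius theorem and the variational inequality of a projection. The proof gives convergence of the objective values, convergence of the iterates when a minimizer exists, and the rate $O(\frac{\ln k}{\sqrt{k}})$, for every surplus parameter below an explicit positive threshold. This threshold replaces the smallness condition of the earlier proofs, which we show cannot be met.
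\end{abstract}

\section{Introduction}\label{s1}
We study a network of agents that minimize the sum of their private convex functions over a common convex set, using links that may carry messages in one direction only. Xi and Khan,~\cite{XK}, introduced D-DPS for this task. Their main theorem says that, when a parameter $\epsilon$ of the algorithm is small enough, the objective value at each agent tends to the optimum. Our purpose is to prove this theorem more simply. We first recall the related work.

\textbf{Undirected Graphs:} The distributed subgradient method,~\cite{NO}, and its projected version,~\cite{NOP}, rely on doubly stochastic weights. Their analysis bounds the disagreement among the agents by the step-sizes, and then treats the network average as an inexact centralized iterate.

\textbf{Directed Graphs:} Unbalanced weights can be corrected by push-sum,~\cite{NOl}, by estimating a Perron vector,~\cite{MA}, or, for smooth strongly convex problems, by projected push-pull,~\cite{ADGN}. D-DPS uses the surplus consensus of Cai and Ishii,~\cite{CI}, as do~\cite{XWK,PH}. We know of two proofs of its convergence. The original,~\cite{XK}, has six lemmas. The alternate proof of Xin, Xi, and Khan,~\cite{XXK}, has nine, and it also gives convergence of the iterates for non-increasing step-sizes. Both import a bound $\Gamma\gamma^k$ on the convergence of the powers of an $\epsilon$-dependent matrix, which rests on eigenvalue perturbation theory,~\cite{CI,XWK}. Both then control the projection error by a series of convolution estimates, under the condition $\epsilon\leq\frac{1-\gamma}{2n\Gamma\gamma}$.

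The contribution of this paper is a proof that needs neither eigenvalue perturbation nor convolution estimates. We expand the iteration around $\epsilon=0$, where its matrix is block triangular. This matrix damps the whole consensus error except for one vector, the gap between two network averages. The gap is damped by the surplus term, because a projected step makes a non-obtuse angle with the attempted step and is no longer than it. Adding the two estimates gives the contraction in Lemma~\ref{lem_contr}. The argument also repairs the theorem: $\Gamma$ and $\gamma$ depend on $\epsilon$, and Section~\ref{s4} shows that no $\epsilon$ meets the conditions of~\cite{XK,XXK}. That section is not used in the convergence proof.

Several ingredients are borrowed. The eigenvectors in Lemma~\ref{lem_W} are those of~\cite{CI}. Lemma~\ref{lem_u} is an instance of the firm non-expansiveness of projections,~\cite{BC}. Adding a slow and a fast Lyapunov function is standard for singularly perturbed systems,~\cite{Kh}, and auxiliary variables are compared with a Perron vector in push-pull analyses such as~\cite{ADGN}. Lemma~\ref{lem_desc} condenses the optimality estimate of~\cite{XK}, with errors measured by sums of squares as in~\cite{XXK}. The last step uses a past iterate as the comparison point, as in~\cite{SZ}, and the quasi-Fej\'er argument,~\cite{AIS}.

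\textbf{Notation:} Vectors are bold, $\mb{1}$ is the all-ones vector in $\mbb{R}^n$, and $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\rn{\cdot}$ is the largest Euclidean norm of a row, so that $\rn{QZ}\leq\|Q\|_\infty\rn{Z}$. Sums over $i$ or $j$ run from $1$ to $n$. The point of $\mc{X}$ nearest to $\mb{w}$ is $\mc{P}_{\mc{X}}[\mb{w}]$.

\section{Problem Formulation and Algorithm}\label{s2}
The agents $\mc{V}=\{1,\ldots,n\}$ are the nodes of a directed graph $\mc{G}=(\mc{V},\mc{E})$, where $(i,j)\in\mc{E}$ means that $i$ hears from $j$. As in~\cite{XK}, every agent is its own neighbor. The problem is
\begin{align*}
\mbox{P1}:\quad\mbox{minimize}\quad f(\mb{x})=\sum_if_i(\mb{x})\quad\mbox{over }\mb{x}\in\mc{X},
\end{align*}
where $\mc{X}\subseteq\mbb{R}^p$ is non-empty, closed, and convex, and $f_i:\mbb{R}^p\rightarrow\mbb{R}$ is private to agent $i$. We write $f^*=\inf_{\mc{X}}f$; the infimum need not be attained. The two assumptions are those of~\cite{XK}.

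\begin{assump}\label{asp1}
$\mc{G}$ is strongly-connected.
\end{assump}
\begin{assump}\label{asp2}
Every $f_i$ is convex, and its subgradients on $\mbb{R}^p$ have norm at most $L$. In particular, $f_i$ is $L$-Lipschitz.
\end{assump}

\subsection{Algorithm: D-DPS}
Let $A=\{a_{ij}\}$ be row-stochastic and $B=\{b_{ij}\}$ be column-stochastic, with entries that are positive exactly on $\mc{E}$. From arbitrary $\mb{x}_i^0,\mb{y}_i^0\in\mbb{R}^p$, agent $i$ updates its estimate and its surplus by
\begin{subequations}\label{alg}
\begin{align}
\mb{x}_i^{k+1}&=\mc{P}_{\mc{X}}\Big[\sum_ja_{ij}\mb{x}_j^k+\epsilon\mb{y}_i^k-\alpha_k\nabla\mb{f}_i^k\Big],\label{alga}\\
\mb{y}_i^{k+1}&=\mb{x}_i^k-\sum_ja_{ij}\mb{x}_j^k+\sum_jb_{ij}\mb{y}_j^k-\epsilon\mb{y}_i^k.
\end{align}
\end{subequations}
Here $\nabla\mb{f}_i^k$ is a subgradient of $f_i$ at $\mb{x}_i^k$, and $\alpha_k\geq0$. The step-sizes need not be monotone, and the persistence conditions
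\begin{align}\label{pers}
\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty
\end{align}
are assumed only where stated.

\subsection{Preliminaries}
We use two textbook facts. The first is the projection inequality,~\cite{BC}: for all $\mb{w}\in\mbb{R}^p$ and $\mb{x}\in\mc{X}$,
\begin{align}\label{proj}
\big\langle\mc{P}_{\mc{X}}[\mb{w}]-\mb{w},\,\mc{P}_{\mc{X}}[\mb{w}]-\mb{x}\big\rangle\leq0.
\end{align}
The second is the Perron--Frobenius theorem,~\cite[Ch.~8]{HJ}: an irreducible row- or column-stochastic matrix with positive diagonal has $1$ as an algebraically simple eigenvalue, with positive left and right eigenvectors, and its other eigenvalues have modulus less than $1$.

Under Assumption~\ref{asp1}, there are thus positive vectors $\bpi$ and $\mb{v}$, each with sum one, such that $\bpi^\top A=\bpi^\top$ and $B\mb{v}=\mb{v}$. Define
\begin{gather*}
W=\begin{bmatrix}A&0\\I-A&B\end{bmatrix},\qquad\Pi=FG,\quad\mbox{where}\\
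F=\begin{bmatrix}\mb{1}&\mb{0}\\\mb{0}&\mb{v}\end{bmatrix},\qquad
G=\begin{bmatrix}\bpi^\top&\mb{0}^\top\\(\mb{1}-n\bpi)^\top&\mb{1}^\top\end{bmatrix}.
\end{gather*}

\begin{lem}\label{lem_W}
Let Assumption~\ref{asp1} hold. Then $GW=G$, $W\Pi=\Pi W=\Pi^2=\Pi$, and $\sum_{t=0}^\infty\|W^t-\Pi\|_\infty<\infty$.
\end{lem}
\begin{proof}
Multiplying out gives $WF=F$, $GW=G$, and $GF=I$, and hence the identities. Since $W$ is block triangular, its eigenvalues are those of $A$ and $B$: the number $1$ twice, and others of modulus less than $1$. The range of the projection $\Pi$ is two-dimensional and accounts for both unit eigenvalues. So $W-\Pi$ has spectral radius less than $1$, and $W^t-\Pi=(W-\Pi)^t$, $t\geq1$, decays geometrically.
\end{proof}

Fix any $T\geq1$ that bounds the sum in Lemma~\ref{lem_W}. Our condition on $\epsilon$ is
\begin{align}\label{eps}
0<\epsilon\leq\frac{\mu}{6nT},\qquad\mu:=\sum_iv_i\min\{1,n\pi_i\}\in(0,1].
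\end{align}
This threshold is positive and involves only $A$ and $B$.

\section{Convergence Analysis}\label{s3}
Throughout this section, Assumptions~\ref{asp1},~\ref{asp2} hold and $k\geq1$, so that every $\mb{x}_i^k$ lies in $\mc{X}$. Define the \emph{perturbation}
\begin{align*}
\mb{u}_i^k=\mb{x}_i^{k+1}-\sum_ja_{ij}\mb{x}_j^k.
\end{align*}
Let $Z^k$ have rows $\mb{x}_1^k,\ldots,\mb{x}_n^k,\mb{y}_1^k,\ldots,\mb{y}_n^k$, and let $R^k$ have rows $\mb{u}_1^k,\ldots,\mb{u}_n^k,-\epsilon\mb{y}_1^k,\ldots,-\epsilon\mb{y}_n^k$. Then Eq.~\eqref{alg} reads
\begin{align}\label{compact}
Z^{k+1}=WZ^k+R^k.
\end{align}
Let $\zb^k=\frac1n\sum_i(\mb{x}_i^k+\mb{y}_i^k)$ be the accumulation state of~\cite{XK}. The two rows of $GZ^k$ are a weighted average and a \emph{gap},
\begin{align*}
\xh^k=\sum_i\pi_i\mb{x}_i^k,\qquad\mb{s}^k=n(\zb^k-\xh^k).
\end{align*}
We measure the distance from consensus by $\sigma_k=\|\mb{s}^k\|$ and $\delta_k=\rn{Z^k-\Pi Z^k}$. Reading off the rows of $Z^k-\Pi Z^k$ gives
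\begin{align}\label{rows}
\|\mb{x}_i^k-\xh^k\|\leq\delta_k,\qquad\|\mb{y}_i^k-v_i\mb{s}^k\|\leq\delta_k.
\end{align}
We first locate the perturbation, then bound $\sigma_k$ and $\delta_k$, and finally prove optimality.

\subsection{Bound on the Perturbation}
The next lemma places $\mb{u}_i^k$ in a ball centered at $\frac\epsilon2\mb{y}_i^k$. A ball centered at the origin would lose the information about direction that damps the gap.

\begin{lem}\label{lem_u}
For all $i\in\mc{V}$,
\begin{align}\label{ball}
\big\|\mb{u}_i^k-\tfrac\epsilon2\mb{y}_i^k\big\|\leq\tfrac\epsilon2\|\mb{y}_i^k\|+L\alpha_k.
\end{align}
Consequently, $\rn{R^k}\leq\epsilon(\sigma_k+\delta_k)+L\alpha_k$.
\end{lem}
\begin{proof}
Put $\mb{h}=\epsilon\mb{y}_i^k-\alpha_k\nabla\mb{f}_i^k$. Eq.~\eqref{proj}, with $\mb{x}=\sum_ja_{ij}\mb{x}_j^k\in\mc{X}$ and $\mb{w}=\mb{x}+\mb{h}$, gives $\langle\mb{u}_i^k-\mb{h},\mb{u}_i^k\rangle\leq0$. This is the same as $\|\mb{u}_i^k-\frac12\mb{h}\|\leq\frac12\|\mb{h}\|$, and Eq.~\eqref{ball} follows because $\|\mb{h}-\epsilon\mb{y}_i^k\|\leq L\alpha_k$. For the last claim, use $\|\mb{y}_i^k\|\leq\sigma_k+\delta_k$.
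\end{proof}

\subsection{Consensus in Estimates}
Define
\begin{align*}
\nu_k=\frac1T\sum_{t=0}^\infty\rn{(W^t-\Pi)Z^k},\qquad V_k=2\sigma_k+\mu\nu_k.
\end{align*}
The term $t=0$ of the sum is $\delta_k$, and $W^t-\Pi=(W^t-\Pi)(I-\Pi)$. Hence $\delta_k/T\leq\nu_k\leq\delta_k$, and
\begin{align}\label{equiv}
\frac\mu T(\sigma_k+\delta_k)\leq V_k\leq2(\sigma_k+\delta_k).
\end{align}

\begin{lem}\label{lem_contr}
Let $\epsilon$ satisfy Eq.~\eqref{eps}, and put $\theta=\epsilon\mu/2$. Then
\begin{align}\label{contr}
V_{k+1}\leq(1-\theta)V_k+5nL\alpha_k.
\end{align}
\end{lem}
\begin{proof}
Since $(W^t-\Pi)W=W^{t+1}-\Pi$, replacing $Z^k$ by $WZ^k$ deletes the first term of the sum that defines $\nu_k$. Adding $R^k$ then raises $\nu_k$ by at most $\rn{R^k}$. So Lemma~\ref{lem_u} gives
\begin{align}\label{fast}
\nu_{k+1}\leq\nu_k-\delta_k/T+\epsilon\sigma_k+(\epsilon\delta_k+L\alpha_k).
\end{align}

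For the gap, write $q_i=n\pi_i$ and multiply Eq.~\eqref{compact} by the second row of $G$:
\begin{align*}
\mb{s}^{k+1}&=\mb{s}^k+\sum_i\big[(1-q_i)\mb{u}_i^k-\epsilon\mb{y}_i^k\big]\\
&=\Big[\mb{s}^k-\frac\epsilon2\sum_i(1+q_i)\mb{y}_i^k\Big]\\
&\quad+\Big[\sum_i(1-q_i)\big(\mb{u}_i^k-\tfrac\epsilon2\mb{y}_i^k\big)\Big].
\end{align*}
Note that $\sum_i|1-q_i|\leq\sum_i(1+q_i)=2n$ and $n\epsilon\leq1$. By Eq.~\eqref{rows}, the first of the last two brackets has norm at most
\begin{align*}
\Big(1-\frac\epsilon2\sum_i(1+q_i)v_i\Big)\sigma_k+n\epsilon\delta_k.
\end{align*}
By Eqs.~\eqref{rows} and~\eqref{ball}, the second has norm at most
\begin{align*}
\frac\epsilon2\sum_i|1-q_i|\,v_i\sigma_k+n\epsilon\delta_k+2nL\alpha_k.
\end{align*}
As $1+q_i-|1-q_i|=2\min\{1,q_i\}$, these bounds add up to
\begin{align}\label{slow}
\sigma_{k+1}\leq(1-\epsilon\mu)\sigma_k+2n(\epsilon\delta_k+L\alpha_k).
\end{align}

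Now add twice Eq.~\eqref{slow} to $\mu$ times Eq.~\eqref{fast}. Using $4n+\mu\leq5n$ and then $\mu/T\geq6n\epsilon$, we get
\begin{align*}
V_{k+1}&\leq V_k-\epsilon\mu\sigma_k-(\mu/T-5n\epsilon)\delta_k+5nL\alpha_k\\
&\leq V_k-\epsilon\mu(\sigma_k+\delta_k)+5nL\alpha_k.
\end{align*}
The upper bound in Eq.~\eqref{equiv} finishes the proof.
\end{proof}

By convexity of the square, Eq.~\eqref{contr} implies $V_{k+1}^2\leq(1-\theta)V_k^2+(5nL\alpha_k)^2/\theta$. Summing over $k$ and using Eq.~\eqref{equiv}, we find that the total error $E_k:=\sigma_k+\delta_k+\alpha_k$ satisfies
\begin{align}\label{l2}
\sum_{k=1}^KE_k^2\leq D\Big(1+\sum_{k=1}^K\alpha_k^2\Big),
\end{align}
with $D$ independent of $K$. Under Eq.~\eqref{pers}, therefore, $E_k\rightarrow0$. By Eq.~\eqref{rows}, this is consensus: $\mb{x}_i^k-\zb^k\rightarrow\mb{0}$ and $\mb{y}_i^k\rightarrow\mb{0}$ for all $i$.

\subsection{Optimality Convergence}
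Up to errors of order $E_k^2$, the accumulation state obeys the basic inequality of the centralized subgradient method.

\begin{lem}\label{lem_desc}
Let $\{\mb{w}^k\}$ be any one of the sequences $\{\mb{x}_1^k\},\ldots,\{\mb{x}_n^k\},\{\zb^k\}$. There is a constant $C$, depending only on $L$ and $\epsilon$, such that for all $\mb{x}\in\mc{X}$,
\begin{align}
\|\zb^{k+1}-\mb{x}\|^2&\leq\|\zb^k-\mb{x}\|^2+CE_k^2\nonumber\\
&\quad-\frac{2\alpha_k}{n}\big(f(\mb{w}^k)-f(\mb{x})\big).\label{desc}
\end{align}
\end{lem}
\begin{proof}
The constants in $O(\cdot)$ below depend only on $L$ and $\epsilon$. Put $\mb{g}_i=\mb{u}_i^k-\epsilon\mb{y}_i^k$. The columns of $W$ sum to one, so $\zb^{k+1}=\zb^k+\frac1n\sum_i\mb{g}_i$. By Lemma~\ref{lem_u} and Eq.~\eqref{rows}, $\|\mb{g}_i\|=O(E_k)$, and all of the points $\mb{x}_i^k$, $\mb{x}_i^{k+1}$, $\zb^k$ lie within $O(E_k)$ of $\xh^k$. Eq.~\eqref{proj}, applied to Eq.~\eqref{alga}, says that $\langle\mb{g}_i+\alpha_k\nabla\mb{f}_i^k,\mb{x}_i^{k+1}-\mb{x}\rangle\leq0$. Therefore
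\begin{align*}
\langle\mb{g}_i,\zb^k-\mb{x}\rangle
&\leq\langle\mb{g}_i,\zb^k-\mb{x}_i^{k+1}\rangle+\alpha_k\langle\nabla\mb{f}_i^k,\mb{x}-\mb{x}_i^{k+1}\rangle\\
&\leq\alpha_k\langle\nabla\mb{f}_i^k,\mb{x}-\mb{x}_i^k\rangle+O(E_k^2)\\
&\leq\alpha_k\big(f_i(\mb{x})-f_i(\mb{w}^k)\big)+O(E_k^2),
\end{align*}
where the last step uses the subgradient inequality at $\mb{x}_i^k$ and the Lipschitz property of $f_i$. Substitute this in the expansion of $\|\zb^k-\mb{x}+\frac1n\sum_i\mb{g}_i\|^2$.
\end{proof}

\begin{theorem}\label{thm}
Let Assumptions~\ref{asp1},~\ref{asp2} hold, let the step-sizes satisfy Eq.~\eqref{pers}, and let $\epsilon$ satisfy Eq.~\eqref{eps}. Then, from any initial states, the iterates of D-DPS satisfy
\begin{align*}
\lim_{k\rightarrow\infty}f(\mb{x}_i^k)=f^*,\qquad\forall i\in\mc{V}.
\end{align*}
If P1 has a minimizer, then all the sequences $\{\mb{x}_i^k\}$ converge to one and the same minimizer.
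\end{theorem}
\begin{proof}
Take $\mb{w}^k=\mb{x}_i^k$ in Lemma~\ref{lem_desc}. By Eq.~\eqref{l2}, the tails $\tau_m=C\sum_{l\geq m}E_l^2$ are finite and tend to zero.

Fix a real $c>f^*$. Then $f(\mb{x}_i^m)\leq c$ for infinitely many $m$. Otherwise, summing Eq.~\eqref{desc} for some $\mb{x}\in\mc{X}$ with $f(\mb{x})<c$ would drive $\|\zb^k-\mb{x}\|^2$ to $-\infty$, since $\sum_k\alpha_k=\infty$. For large $k$, let $m=m(k)$ be the last such index not exceeding $k$, so that $m\rightarrow\infty$ as $k\rightarrow\infty$. We have $f(\mb{x}_i^l)\geq f(\mb{x}_i^m)$ for $m\leq l\leq k$. Summing Eq.~\eqref{desc} from $m$ to $k-1$ with $\mb{x}=\mb{x}_i^m$ thus gives
\begin{align*}
\|\zb^k-\mb{x}_i^m\|^2\leq\|\zb^m-\mb{x}_i^m\|^2+\tau_m.
\end{align*}
By consensus, the right side tends to zero, and then so does $\|\mb{x}_i^k-\mb{x}_i^m\|$. As $f$ is Lipschitz, $\limsup_kf(\mb{x}_i^k)\leq c$. Since $c>f^*$ was arbitrary and $\mb{x}_i^k\in\mc{X}$, the first claim follows.

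For any minimizer $\mb{x}^*$, Eq.~\eqref{desc} gives
\begin{align*}
\|\zb^k-\mb{x}^*\|^2\leq\|\zb^m-\mb{x}^*\|^2+\tau_m,\qquad k\geq m.
\end{align*}
So $\{\zb^k\}$ is bounded and has a cluster point, which is a minimizer by consensus and the first claim. Take this point as $\mb{x}^*$, and let $m\rightarrow\infty$ along a subsequence on which $\zb^m\rightarrow\mb{x}^*$. We obtain $\zb^k\rightarrow\mb{x}^*$, and hence $\mb{x}_i^k\rightarrow\mb{x}^*$ for all $i$.
\end{proof}

\subsection{Convergence Rate}
Let $\mb{x}^*$ be a minimizer, and let $\epsilon$ satisfy Eq.~\eqref{eps}. Eqs.~\eqref{l2} and~\eqref{desc} hold for all non-negative step-sizes. Summing the latter with $\mb{x}=\mb{x}^*$ gives, whenever the denominator is positive,
\begin{align*}
\min_{1\leq k\leq K}f(\mb{w}^k)-f^*\leq\frac{C_1+C_2\sum_{k=1}^K\alpha_k^2}{\sum_{k=1}^K\alpha_k},
\end{align*}
where $C_2=\frac n2CD$ and $C_1=\frac n2\|\zb^1-\mb{x}^*\|^2+C_2$. For $\alpha_k=k^{-a}$, the right side is $O(K^{-a})$ if $0<a<\frac12$, is $O(\frac{\ln K}{\sqrt K})$ if $a=\frac12$, and is $O(K^{a-1})$ if $\frac12<a<1$. With $\mb{w}^k=\zb^k$, these are the rates stated in~\cite{XK}. With $\mb{w}^k=\mb{x}_i^k$, they hold at the feasible iterates of each agent.

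\section{The Range of the Parameter}\label{s4}
We now compare Eq.~\eqref{eps} with the earlier hypotheses. In~\cite{XK,XXK}, $\epsilon$ is a small constant subject to two restrictions. Lemma~1 of each paper requires $0<\epsilon<\Upsilon:=\big(\frac{1-|\lambda_3|}{20+8n}\big)^n$, where $\lambda_3$ is the third largest eigenvalue of $W$ in modulus. It provides $\Gamma>0$ and $\gamma\in(0,1)$ such that every entry of $M^k-M^\infty$ has modulus at most $\Gamma\gamma^k$, where
\begin{align*}
M=\begin{bmatrix}A&\epsilon I\\I-A&B-\epsilon I\end{bmatrix},\quad
M^\infty=\frac1n\begin{bmatrix}\mb{1}\mb{1}^\top&\mb{1}\mb{1}^\top\\0&0\end{bmatrix}.
\end{align*}
Lemmas~4 and~5 of each paper, on which the theorem rests, further require $\epsilon\leq\frac{1-\gamma}{2n\Gamma\gamma}$. This is justified there by taking $\epsilon$ small. However, $\Upsilon<\frac12$, and so the two restrictions are incompatible.

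\begin{prop}
Let Assumption~\ref{asp1} hold and $0<\epsilon<\frac12$. Suppose that $\Gamma>0$, $\gamma\in(0,1)$, and that every entry of $M^k-M^\infty$ has modulus at most $\Gamma\gamma^k$ for all $k\geq1$. Then $\epsilon>\frac{1-\gamma}{2n\Gamma\gamma}$.
\end{prop}
\begin{proof}
Let $\mb{a}^k$ and $\mb{b}^k$ be the upper and lower halves of $M^k[\mb{0}^\top\ \mb{1}^\top]^\top$. Then $\mb{a}^0=\mb{0}$, $\mb{a}^k\rightarrow\mb{1}$, $\mb{b}^0=\mb{1}$, and $|\bpi^\top\mb{b}^k|\leq n\Gamma\gamma^k$ for $k\geq1$. Summing the identity $\bpi^\top\mb{a}^{k+1}-\bpi^\top\mb{a}^k=\epsilon\bpi^\top\mb{b}^k$ gives
\begin{align*}
1=\epsilon\sum_{k=0}^\infty\bpi^\top\mb{b}^k\leq\epsilon+\frac{n\epsilon\Gamma\gamma}{1-\gamma}.
\end{align*}
Since $\epsilon<\frac12$, the last fraction exceeds $\frac12$.
\end{proof}

Thus Theorem~\ref{thm} gives up no case admitted by the earlier hypotheses, and it establishes their intended statement, namely convergence for every sufficiently small $\epsilon$. Our threshold can be much larger than $\Upsilon$. For $A=B=\frac1n\mb{1}\mb{1}^\top$, we have $\mu=1$ and $W^2=\Pi$, and we may take $T=4$, which gives the threshold $\frac1{24n}$. For very unbalanced weights it can be smaller than $\Upsilon$. Whether $\epsilon<\Upsilon$ alone suffices for the projected algorithm is decided neither here nor in~\cite{XK,XXK}.

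\section{Conclusions}\label{s5}
We have derived the convergence of D-DPS, and its $O(\frac{\ln k}{\sqrt k})$ rate, from two one-step inequalities: the contraction, Eq.~\eqref{contr}, and the subgradient estimate, Eq.~\eqref{desc}. Keeping track of the direction of the projected step removes the need for any spectral analysis of the $\epsilon$-dependent matrix, and it yields a non-empty, explicit range for $\epsilon$. We have not tried to make this range as large as possible.

\end{document}
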